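# Near-Optimal Unbiased Similarity Estimators Using Fixed-Size Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large sets are often compared through short summaries, and we would like the estimated similarity to be unbiased. We determine how many bits this takes, up to logarithmic factors, for every measure that depends only on the sizes of the two sets and of their intersection. We assume an infinite universe, free shared randomness and a hard limit on the size of a summary. For sets of at most $n$ elements, a single sketch of $O((m+\log n)\log^3 n)$ bits gives an exactly unbiased estimator of every such measure, with worst-case variance no larger than that of any unbiased estimator based on any $m$-bit sketch. An explicit expression in the finite differences of the measure lies between the two variances. When the sizes of the sets have a fixed ratio, we show that a continuous function of the cosine can be estimated without bias from sublinearly many bits, with variance tending to zero away from cosine 1, if and only if it extends holomorphically to the unit disc. Finally, on $n$-element sets, unbiased estimation of $|A\cap B|/(|A\cap B|+\theta|A\triangle B|)$ with variance at most 1 takes $O(1)$ bits for $\theta>1/4$, $\Theta(\log n)$ bits for $\theta=1/4$, and $\Theta(n)$ bits for $0<\theta<1/4$.

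## 1 Introduction

Search and clustering tasks compare each object with many others. When the objects are large sets, it pays to replace each one by a short *sketch* and to estimate similarities from the sketches alone. Unbiased estimates are especially useful, since averaging reduces variance but leaves a bias untouched.

Broder [2] showed that the Jaccard index can be estimated without bias from samples. Martínez, Viola and Wang [16] asked which other measures have this property, and how the accuracy depends on the size of the summary. They studied nine measures, estimating each by its value on the samples. In general, such estimators are only approximately unbiased. For instance, the Sørensen-Dice index is the strictly concave function $2J/(1+J)$ of the Jaccard index $J$. By Jensen's inequality, the exact unbiasedness stated in [16, Theorem 1] cannot hold for both, unless the sample value of $J$ is constant. Here we answer the two questions for exact unbiasedness, for arbitrary measures, and for arbitrary sketches of fixed size.

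Earlier results fall into three groups. The first studies particular kinds of summaries, such as hash collisions [3, 4, 14] or coordinated samples [5]. The second gives lower bounds for arbitrary summaries, but for a linear quantity: Pagh, Stöckel and Woodruff [19] prove that $b$-bit minwise hashing is optimal for the size of the intersection, and Hadar et al. [11] treat correlations. The third studies the communication needed to compute any permutation-invariant *Boolean* function with bounded error [8, 10, 13, 21]. The last two groups are the closest to our work. Neither captures the cost of unbiasedness for a nonlinear measure. As we shall see, this cost can be linear in $n$ for a measure that is easy to approximate with a constant number of bits.

**Table 1.** Some measures and their unbiased estimation (Theorem 3). Here $p=|A|\le q=|B|$ and $a=|A\cap B|$.

| Measure | Formula | Result |
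|---|---|---|
| Jaccard, Sørensen-Dice | $\frac a{p+q-a}$, $\frac{2a}{p+q}$ | variance $O(1/m)$ from $O(m)$ bits |
| Cosine, correlation, Braun-Blanquet | $\frac a{\sqrt{pq}}$, $\frac{a^2}{pq}$, $\frac aq$ | variance $O(1/m)$ from $O(m)$ bits |
| Simpson, Kulczynski 2 | $\frac ap$, $\frac12(\frac ap+\frac aq)$ | variance $\Theta(q/(pm))$ from $\Theta(m)$ bits, if $m\ll q$ |
| Gower-Legendre $S_\theta$ [9] | $\frac a{a+\theta(p+q-2a)}$ | threshold at $\theta=1/4$ |

We prove three results, for an infinite universe and free shared randomness. 1) One sketch is optimal for all measures at once, up to logarithmic factors in its size, where optimality refers to the worst-case variance for given set sizes. This variance is described by an explicit formula (Theorem 1). 2) For a fixed ratio of sizes, a continuous function of the cosine has unbiased estimators of sublinear size, with vanishing variance away from cosine 1, exactly when it is holomorphic in the unit disc (Theorem 2). 3) The family $S_\theta$, which contains Jaccard ($\theta=1$) and Sørensen-Dice ($\theta=1/2$), passes from constant to linear sketch size at $\theta=1/4$ (Theorem 3).

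**Structure of the Paper.** Section 2 fixes the model and describes the components of the sketch. Section 3 proves the two general theorems. Section 4 treats the measures of Table 1, and Sect. 5 discusses what remains open.

## 2 Sampling and Sketching

Let $A,B$ be subsets of a countably infinite universe, with sizes $1\le p\le q\le n$, where $n\ge2$. We write
$$a=|A\cap B|,\quad t=p-a,\quad b=q-a,\quad d=t+b,\quad s=\min(a,t).$$
For fixed $p,q$, a similarity measure is a function $f:\{0,\dots,p\}\to\mathbb R$ of $a$, which we call its *profile*. An asymmetric measure has one profile for each order of its arguments.

An *$m$-bit sketch* maps each set to $\{0,1\}^m$, using a random seed common to all sets. An *estimator* is a real function of the seed, of $p,q$, and of the two sketches. It is *unbiased* if its mean is $f(a)$ for every pair of sets of sizes $p,q$. We consider only estimators whose variance is bounded over these pairs, and call the supremum the *worst-case variance*. We do not charge for the seed or for computation.

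The lower bounds hold in stronger models. A *one-way estimator* sees all of $A$ and the sketch of $B$. In an *$m$-bit protocol*, the holders of $A$ and $B$ exchange at most $m$ bits interactively, and one of them outputs a real number.

Let $\Delta$ be the forward difference and $(x)_k=x(x-1)\cdots(x-k+1)$. Newton's formula reads $f=\sum_{k=0}^p c_ke_k$, where
$$e_k(x)=\frac{(x)_k}{\sqrt{(p)_k(q)_k}},\qquad c_k=\Delta^kf(0)\sqrt{\tbinom pk\tbinom qk}.$$
We put $\|f\|=\sum_{k\ge1}|c_k|$, and $\|Z\|_2=\mathbb E\{Z^2\}^{1/2}$ for a random variable $Z$.

**Samples.** Fix a rate $\lambda\in[1/(8n),1]$ and an integer $W\ge100n^2$. Keep each element of the universe independently with probability $\lambda$, and let $X'$ be the kept part of a set $X$. Let $h$ be a uniformly random map from the universe to $\{1,\dots,W\}$. Put
$$\varepsilon=|h(B')|/W,\qquad Y=|\{x\in A':h(x)\notin h(B')\}|.$$
Given a *centre* $\eta\in\{0,1\}$, we estimate $z_x=\mathbf 1[x\in B]$, for $x\in A$, by
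$$\hat z_x=\eta+\frac{\mathbf 1[x\in A']}{\lambda}\left(\frac{\mathbf 1[h(x)\in h(B')]-\varepsilon}{1-\varepsilon}-\eta\right).$$
For a polynomial $Q$, let $Z_\eta(Q)=\sum_{S\subseteq A}\Delta^{|S|}Q(0)\prod_{x\in S}\hat z_x$.

**Lemma 1.** *If $\deg Q\le L$, then $\mathbb E\{Z_\eta(Q)\}=Q(a)$ and*
$$\mathbb V\{Z_\eta(Q)\}\le\sum_{j=1}^L\frac{\tau_\eta^j\,\delta_j^2}{j!},\qquad \tau_0=\frac{a+1}\lambda,\quad \tau_1=\frac{2t}\lambda, \tag{1}$$
*where $\delta_j$ is the largest $|\Delta^jQ(a')|$ with $0\le a'\le a\le a'+j\le p$ (zero if $j>p$). If $\lambda=1$, then*
$$\mathbb V\{Z_\eta(Q)\}\le\sum_{j=1}^t\frac{(2n^2/W)^j}{j!}\,(\Delta^jQ(a))^2. \tag{2}$$

*Proof.* The multilinear polynomial defining $Z_\eta(Q)$ equals $Q(\sum_x z_x)$ at every 0–1 vector $z$. Expanding it in the variables $\xi_x=\hat z_x-z_x$ gives
$$Z_\eta(Q)=\sum_{S\subseteq A}\Delta^{|S|}Q(a-|S\cap B|)\prod_{x\in S}\xi_x .$$
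For $x\in A\cap B$, the $\xi_x$ are independent, with mean zero and variance $v_x=(1-\eta)(1/\lambda-1)$. Condition on the coins and hash values of the elements of $B$. The $\xi_x$ with $x\in A\setminus B$ are then independent with mean zero. Their conditional variance is at most $v_x$, where $v_x=2n/(W\lambda)$ if $\eta=0$ or $\lambda=1$, and $v_x=2/\lambda$ otherwise.

This gives the mean. Using orthogonality first over $A\setminus B$ and then over $A\cap B$, we bound the variance by
$$\sum_{S\ne\emptyset}\big(\Delta^{|S|}Q(a-|S\cap B|)\big)^2\prod_{x\in S}v_x .$$
Both claims follow from $\sum_{|S|=j}\prod_{x\in S}v_x\le(\sum_xv_x)^j/j!$. ∎

The samples may be too large to store. We only need their difference, which set reconciliation [17] recovers when it is small. The next lemma removes the bias caused by failed recoveries. We write $\|Q\|_\infty$ for the maximum of $|Q|$ on $\{0,\dots,p\}$.

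**Lemma 2.** *For integers $\kappa,L\ge1$, a sketch of $O(\kappa\log W+L\log n)$ bits gives an unbiased estimator $Z'_\eta(Q)$ of $Q(a)$ for each $\eta$ and each $Q$ of degree at most $L$. Whenever $|A'\triangle B'|\le\kappa$, the sketch recovers $Y$ and $Z'_\eta(Q)=Z_\eta(Q)$. Both estimators are always at most $n^{O(L)}\|Q\|_\infty$ in absolute value.*

*Proof.* Store $|X'|$ and $|h(X')|$. The $\hat z_x$ take three known values of size $O(n)$, with multiplicities $p-|A'|$, $|A'|-Y$ and $Y$. Hence $Z_\eta(Q)=G(Y)$ for a known polynomial $G$ of degree at most $L$, with coefficients at most $n^{O(L)}\|Q\|_\infty$.

Let $T(X)$ be the set of pairs $(i,|X'\cap h^{-1}(i)|)$ with $i\in h(X')$. The signed difference of $T(A)$ and $T(B)$ determines $Y$, and has at most $2|A'\triangle B'|$ nonzero entries. Identify the possible pairs with distinct nonzero residues modulo a prime of size $O(Wn)$, and store the first $4\kappa$ power sums of $T(X)$. By the Vandermonde determinant, at most one signed set of size at most $2\kappa$ has the observed differences of power sums. Call it the *candidate*. Let $Y^\circ$ be the value of $Y$ it suggests, clipped to $[0,p]$.

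Give each possible pair a random sign, let $\chi(T)$ be the product of the signs in $T$, and store $\chi(T(X))$. Put
$$I=\chi(T(A))\,\chi(T(B))\,\chi(\text{support of the candidate}),$$
or $I=Y^\circ=0$ if there is no candidate. If the candidate is correct, then $I=1$. An incorrect candidate has an incorrect support, by uniqueness, so in every other case $I$ has mean zero over the signs.

Finally, $|A'|-Y$ is the inner product of the vector $(|A'\cap h^{-1}(i)|)_i$ with the indicator vector of $h(B')$. Storing $L$ independent randomly signed sums of both kinds of vector, as in [1], gives $L$ conditionally independent unbiased estimates $\hat Y_i=O(n^2)$ of $Y$. Obtain $\hat G$ from $G$ by replacing $Y^j$ with $\hat Y_1\cdots\hat Y_j$, and set
$$Z'_\eta(Q)=I\,G(Y^\circ)+(1-I)\,\hat G .$$
Given the samples and $h$, this has mean $G(Y)$. It equals $G(Y)$ when the candidate is correct. ∎

**Inner products.** Samples take care of polynomials of low degree. For high degrees we start from a quantized random projection, a standard device.

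**Lemma 3.** *Vectors of norm at most 1 in a separable real Hilbert space have sketches of $O(r)$ bits that give unbiased estimators of their inner products, with variance at most $1/r$.*

*Proof.* Let $X_u$ be the projection of $u$ on a sequence of independent standard Gaussians, and let $E_1,E_2$ be independent exponential variables of mean 1. Store $T_i(u)=\operatorname{sgn}(X_u)\mathbf 1[|X_u|>E_i]$ for $i=1,2$. The estimator $e^{E_1+E_2}T_1(u)T_2(v)$ has mean $\mathbb E\{X_uX_v\}=\langle u,v\rangle$. Its second moment is at most $\mathbb E\{e^{|X_u|+|X_v|}\}\le2e^2$. Average $O(r)$ copies. ∎

Applied directly to $e_k$, this gives variance $O(1/\ell)$ from $\ell$ bits. A factorization makes the variance exponentially small when $k$ is large.

**Lemma 4.** *For $\ell\ge1$, a sketch of $O(\ell)$ bits gives unbiased estimators $\hat e_k$ of $e_k(a)$, for all $0\le k\le p$, with*
$$\mathbb E\{\hat e_k^2\}\le(n+1)^3\Big(\tfrac1{16}+e^{-kb/(q\ell)}\Big)^\ell .$$
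*In particular, $\mathbb E\{\hat e_k^2\}\le(n+1)^38^{-\ell}$ if $kb\ge3q\ell$.*

*Proof.* The seed chooses a uniform $k^*\in\{0,\dots,n\}$ and a uniform $(n+1)$-st root of unity $\zeta$. It also assigns each element of the universe independently and uniformly to one of $\ell$ parts. For a set $X$ with $|X|\ge k^*$, put $\alpha=k^*/|X|$. To each part $X_i$ of $X$ attach the unit vector, indexed by finite sets, whose nonzero coordinates are
$$\psi^\zeta(X_i)_S=\zeta^{|S|}\sqrt{\alpha^{|S|}(1-\alpha)^{|X_i|-|S|}},\qquad S\subseteq X_i .$$
Let $G_i=\sum_S\psi^\zeta(A_i)_S\,\psi^1(B_i)_S$. Apply Lemma 3 to real and imaginary parts, with fresh randomness for each $i$. With $O(1)$ bits per part we get unbiased estimates $\hat G_i$ of variance at most $1/16$.

Suppose that $k^*=k$, and let $\pi_p$ be the mass function of $\mathrm{Bin}(p,k/p)$. For every partition,
$$\prod_iG_i=\sum_{j=0}^p\zeta^je_j(a)\sqrt{\pi_p(j)\pi_q(j)} .$$
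Therefore
$$\hat e_k=(n+1)\,\mathbf 1[k^*=k]\,\frac{\operatorname{Re}\big(\zeta^{-k}\prod_i\hat G_i\big)}{\sqrt{\pi_p(k)\pi_q(k)}}$$
is unbiased. Since $k$ is a mode of both binomial distributions, $\pi_p(k),\pi_q(k)\ge1/(n+1)$.

By Cauchy–Schwarz, $|G_i|^2\le(1-k/q)^{|B_i\setminus A|}$. Expanding the product and averaging over the partition,
$$\mathbb E\Big\{\prod_i\big(|G_i|^2+\tfrac1{16}\big)\Big\}\le\sum_{j=0}^\ell\binom\ell j16^{j-\ell}\Big(1-\frac{kj}{q\ell}\Big)^b\le\Big(\tfrac1{16}+e^{-kb/(q\ell)}\Big)^\ell. \qquad∎$$

## 3 Estimating Similarity

We shall see that an unbiased $m$-bit estimator of $f$ with worst-case variance $V$ must satisfy three inequalities. The first is global, the second comes from membership queries, and the third bounds the local variation of $f$:
$$\|f\|^2\le2^mV, \tag{3}$$
$$(\Delta f(a))^2\le64\cdot4^{m/b}\,V, \tag{4}$$
$$(\Delta^jf(a))^2\le\left(\frac{C_0\,j\mu}{b\,\min(p,\ s+jb/\mu)}\right)^jV. \tag{5}$$
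Here $b=q-a$, $s=\min(a,p-a)$, and $C_0$ is the absolute constant of Lemma 7. Inequality (4) ranges over $0\le a<p$. Inequality (5) ranges over all integers $a\ge0$, $j\ge1$ and $\mu$ with $a+j\le p$ and $\max(m,j)\le\mu\le b/C_0$.

Let $\Phi_m(f)$ be the least $V$ satisfying (3)–(5). It is the maximum of finitely many explicit terms. Our main result says that, up to logarithmic factors, there is no other obstruction.

**Theorem 1.** *Let $n\ge2$ and $m\ge1$.*

*(i) Every unbiased one-way estimator of a profile $f$ from an $m$-bit sketch has worst-case variance at least $\Phi_m(f)$.*

*(ii) There is a sketch of $O((m+\log n)\log^3n)$ bits, depending only on $m$ and $n$, which gives, for all $1\le p\le q\le n$ and every profile $f$, an unbiased estimator with worst-case variance at most $\Phi_m(f)$.*

This resembles the Rao–Blackwell theorem. Take any estimator based on any $m$-bit sketch, and suppose that its mean depends only on $p,q,a$. This holds whenever the elements are seen only through ideal hash functions. Then the sketch in (ii) reproduces that mean exactly, with no larger worst-case variance.

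**The lower bound.** Part (i) follows from the next three lemmas. The first is a second-moment form of the factorization norm method [15], combined with a decomposition of the kind used by Razborov [21].

**Lemma 5.** *If an $m$-bit protocol is unbiased for $f$ and has variance at most $V$ on disjoint pairs, then (3) holds.*

*Proof.* Subtracting a constant, assume $f(0)=0$. Draw $x_1,\dots,x_p$ and $y_1,\dots,y_q$ uniformly from a set of $u$ elements, with $x_i=y_i$ for $i\le a$ and independently otherwise. Write $\mathbb E_a$ for the expectation.

Symmetric functions $\varphi(x)$ and $\psi(y)$ have orthogonal Hoeffding decompositions [12], $\varphi=\sum_S\varphi_{|S|}(x_S)$ and $\psi=\sum_S\psi_{|S|}(y_S)$. These give
$$\mathbb E_a\{\varphi\psi\}=\sum_k\binom ak\langle\varphi_k,\psi_k\rangle,\qquad\|\varphi\|_2^2=\sum_k\binom pk\|\varphi_k\|_2^2,$$
and the analogous formula for $\|\psi\|_2^2$. By Cauchy–Schwarz, the profile $a\mapsto\mathbb E_a\{\varphi\psi\}$ has norm at most $\|\varphi\|_2\|\psi\|_2$.

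Let $Z$ be the output on the sets $\{x_i\}$ and $\{y_i\}$, or zero if either tuple has a repetition. For a fixed seed, $Z$ is a sum of at most $2^m$ products $\varphi(x)\psi(y)$ with disjoint supports, one for each transcript. Hence the profile $a\mapsto\mathbb E_a\{Z\}$ has norm at most $2^{m/2}\mathbb E_0\{Z^2\}^{1/2}$. By convexity this remains true after averaging over the seed.

As $u\to\infty$, the probability of an accidental coincidence tends to zero. Thus $\mathbb E_a\{Z\}\to f(a)$ and $\limsup\mathbb E_0\{Z^2\}\le V$. ∎

The second lemma is the usual information bound for approximate membership.

**Lemma 6.** *An unbiased one-way $m$-bit estimator with worst-case variance at most $V$ satisfies (4).*

*Proof.* We may assume $V>0$. Put $N=\lfloor(\Delta f(a))^2/(16V)\rfloor$. It suffices to prove $N\le3\cdot4^{m/b}$, so let $N\ge2$.

Let $B$ consist of $a$ fixed elements and the pairs $(i,y_i)$ for $i\le b$, where $y$ is uniform in $\{1,\dots,N\}^b$. Let $A$ consist of the same $a$ elements, one pair $(i,c)$, and $p-a-1$ new elements. The intersection has size $a+\mathbf 1[y_i=c]$. By Chebyshev's inequality, the estimator decides whether $y_i=c$ with error at most $1/(4N)$. Trying every $c$ recovers $y_i$ with probability at least $3/4$. Fano's inequality gives $m\ge b(\frac34\log_2N-1)$, which implies the claim. ∎

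For the third lemma we use Bonami's hypercontractive inequality [18, Ch. 9], following its use for one-way communication in [7]. We need it in the following form. If $y$ is a uniform sign vector, $\mathcal E$ is an event of probability $\pi$, and $0<\delta\le1$, then
$$\sum_T\delta^{|T|}\,\mathbb E\{y_T\mid\mathcal E\}^2\le\pi^{-2\delta/(1+\delta)},\qquad y_T=\prod_{i\in T}y_i . \tag{6}$$

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $1\le j\le\mu\le b/C_0$ and $a+j\le p$. Suppose that an unbiased one-way $\mu$-bit estimator of $f$ has variance at most $V$ whenever the intersection size is within $b/2$ of $a$. Then (5) holds for these $a,j,\mu$.*

*Proof.* We first embed a cube of instances near $a$. Let $K=1000$ and $C_0\ge4K$. Put
$$r=\min\big(\lfloor b/(8K)\rfloor,\ \min(a,p-a-j)+\lfloor jb/\mu\rfloor\big),$$
$$u=\min(a,r),\quad v=\min(p-a-j,r),\quad N=u+v+j,\quad w=\lfloor b/(2N)\rfloor .$$
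Write $\nu=\min(p,s+jb/\mu)\le2b$ and $\vartheta=\mu/(Nw)$. Since $\min(p,r+j)\le N\le2r+j$, we have
$$\frac\nu{16K}\le N\le\frac b{2K},\quad w\ge K,\quad Nw\ge\frac b4,\quad\vartheta\le\frac1K,\quad|u-v|\le\frac{jb}\mu. \tag{7}$$

Choose independent uniform signs $x_i,y_{ih}$ and uniform indices $h_i\le w$, for $i\le N$ and $h\le w$. Put all triples $(i,h,y_{ih})$ in $B$, and all triples $(i,h_i,x_i)$ in $A$. Add $a-u$ fixed common elements, and then fixed private elements to reach sizes $p$ and $q$.

With $z_i=x_iy_{ih_i}$, the intersection has size $a-u+|\{i:z_i=1\}|$, which is within $b/2$ of $a$. The mean of the estimator $Z$ on this instance is therefore a symmetric function $\sum_S\gamma_{|S|}z_S$. Subtract a constant so that $\gamma_0=0$, and let $\Lambda=\|Z\|_2$, taken over both the seed and the instance.

*Bounding the coefficients.* We have $\binom Nk\gamma_k=\mathbb E\{Z\sum_{|S|=k}z_S\}$. Condition the inner sum on the seed, on $A$, and on the sketch of $B$. Averaging over the $x_i$ and $h_i$ shows that this conditional mean has second moment at most
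$$w^{-k}\sum_{|T|=k}\mathbb E\big\{\mathbb E\{y_T\mid\text{seed, sketch}\}^2\big\}\le(w\delta)^{-k}4^{\delta\mu}.$$
For the inequality, apply (6) to each of the at most $2^\mu$ values of the sketch, and use concavity. Taking $\delta=\min(1,k/\mu)$ and applying Cauchy–Schwarz,
$$\binom Nk|\gamma_k|\le\Lambda\left(\frac{4\max(k,\mu)}{kw}\right)^{k/2}. \tag{8}$$
Since $\binom Nk\ge(N/k)^k$, it follows that
$$\Lambda^2\le V+\sum_{k\ge1}\binom Nk\gamma_k^2\le V+\Lambda^2\sum_{k\ge1}(4/K)^k .$$
Hence $\Lambda^2\le2V$.

*Passing to a finite difference.* Fix $u$ coordinates of $z$ to $+1$ and $v$ coordinates to $-1$. The top Fourier coefficient in the remaining $j$ coordinates gives
$$2^{-j}\Delta^jf(a)=\sum_{i\ge0}\alpha_i\gamma_{j+i},\qquad\alpha_i=[X^i]\,(1+X)^u(1-X)^v .$$
Write $k=j+i$. For $k>\mu$ use $|\alpha_i|\le\binom{N-j}i\le2^k\binom Nk/\binom Nj$. By (8), these terms contribute at most
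$$\Lambda(j/N)^j\sum_{k>\mu}(16/w)^{k/2}\le\Lambda(16j\vartheta/N)^{j/2}.$$
For $k\le\mu$, inequality (8) and $k^k\le2^kj^ji^i$ give
$$|\gamma_k|\le\Lambda(4k\vartheta/N)^{k/2}\le\Lambda(8j\vartheta/N)^{j/2}(8i\vartheta/N)^{i/2}.$$
Let $\sigma=|u-v|$. For every $R>0$ we have $|\alpha_i|\le R^{-i}(1+R^2)^{N/2}(1+R)^\sigma$. For $i\ge1$, take $R=\min(\sqrt{i/N},i/\sigma)$. Since $\sigma\le N$ and $\sigma\vartheta\le4j$, this yields
$$|\alpha_i|(8i\vartheta/N)^{i/2}\le(8e^3\vartheta)^{i/2}+(32e^3j/i)^{i/2}.$$
The right side sums over $i\ge1$ to $e^{O(j)}$. Thus $(\Delta^jf(a))^2\le V(Cj\vartheta/N)^j$ for an absolute constant $C$. By (7), $\vartheta/N\le64K\mu/(b\nu)$, which proves the lemma. ∎

An $m$-bit sketch is also a $\mu$-bit sketch for $\mu\ge m$, so Theorem 1(i) is proved.

**The upper bound.** At each scale of the distance $d$, we split $f$ into a polynomial and a remainder. The samples estimate the polynomial, and Lemma 4 estimates the remainder. The split uses the exact error term in Bonferroni's inequalities.

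**Lemma 8.** *For $1\le k\le p$ and $L\ge1$ we have, on $\{0,\dots,p\}$,*
$$e_k=P_k+(t)_L\sum_{i=0}^{k-L}r_{ki}e_i,\qquad|r_{ki}|\le\frac{(k/p)^{L-1}}{(L-1)!},$$
*where $P_k$ is a polynomial of degree less than $L$ with $\|P_k\|_\infty\le n^L$.*

*Proof.* Draw $k$ elements of $A$ without replacement, and let $F$ count those outside $B$. Then $\Pr\{F=0\}=\omega_ke_k(a)$, where $\omega_k=\sqrt{(q)_k/(p)_k}$ is nondecreasing in $k$ and at least 1. Take expectations in
$$\mathbf 1[F=0]=\sum_{j<L}(-1)^j\binom Fj+(-1)^L\binom{F-1}{L-1}\mathbf 1[F\ge1].$$
For $j\le k$, the mean of $\binom Fj$ is $\binom tj(k)_j/(p)_j$. Split the last term according to the position $i+1$ of the first element outside $B$. Its mean is
$$(-1)^L\sum_{i=0}^{k-L}\binom{k-i-1}{L-1}\frac{(t)_L}{(p-i)_L}\,\omega_ie_i(a).$$
Divide by $\omega_k$, and use $(k-i-1)_{L-1}/(p-i-1)_{L-1}\le(k/p)^{L-1}$. ∎

*Proof of Theorem 1(ii).* Assume $f(0)=0$ and write $\Phi=\Phi_m(f)$, so that $\|f\|^2\le2^m\Phi$. For sufficiently large absolute constants $C_1,C_2,C_3,C_4$, chosen in this order, set
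$$\ell=\lceil C_1(m+\log n)\rceil,\qquad\mu=\lceil C_2\ell\log n\rceil,\qquad M=C_3\mu .$$
A *scale* is a power of two $D\le8n$. It is *correct* if $d\le D\le\max(1,8b)$. For each scale we construct a sketch of $O(M\log n)$ bits, independent of $f,p,q$, and an estimator $Z_D$ such that

- $Z_D$ is unbiased on all pairs, with $\mathbb E\{Z_D^2\}\le n^{O(M)}\Phi$;
- $\mathbb V\{Z_D\}\le\Phi/2$ when $D$ is correct.

All components use independent randomness.

This suffices, for the following reason. With $O(\log(1/\delta))$ counters of $O(\log n)$ bits, the linear sketch of [1] gives an estimate $\tilde d\le4n$ that lies in $[d,2d]$ with probability at least $1-\delta$. In that event the least scale $\hat D\ge\tilde d$ is correct, because $d\le2b$. The estimator $Z_{\hat D}$ is unbiased. Its variance is at most $\Phi/2+\delta n^{O(M)}\Phi$, which is at most $\Phi$ for a suitable $\delta=n^{-O(M)}$. The total size is $O(M\log^2n)=O((m+\log n)\log^3n)$.

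*Small scales, $D\le M$.* Apply Lemma 8 with $L=D+1$ to every $k\ge1$, obtaining $f=P+(t)_LH$. Let $\hat H$ be $H$ with each $e_i$ replaced by the estimator $\hat e_i$ of Lemma 4. Use Lemma 2 with
$$\lambda=1,\qquad\kappa=D,\qquad W=\lceil512\,n^2\,4^{8m/D}\rceil,$$
and put $Z_D=Z'_1(P)+Z'_1((t)_L)\,\hat H$. The size is $O(D\log n+m+\ell)$. The first property follows from Lemmas 2, 4 and 8.

Let $D$ be correct. Then $Z'_1=Z_1$. Since $t<L$, the polynomial $(p-x)_L$ vanishes at $x=a,\dots,p$. By (2), its estimator is zero almost surely. Moreover $P=f$ at these points. For $1\le j\le t$ we have $b-j+1\ge b/j$ and $D\le8b$, so (4) gives
$$(\Delta^jf(a))^2\le4^{j-1}\max_{0\le i<j}(\Delta f(a+i))^2\le16\cdot4^{j(1+8m/D)}\,\Phi .$$
Now (2) yields $\mathbb V\{Z_D\}\le16\Phi\sum_{j\ge1}64^{-j}\le\Phi/2$.

*Large scales, $D>M$.* Put $L=2100\ell+1$ and $K=48\ell q/D$. Apply Lemma 8 only to the terms with $1\le k\le K$. This gives $f=P+R$, where
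$$P=\sum_{k\le K}c_kP_k,\qquad R=(t)_LH+\sum_{k>K}c_ke_k,\qquad H=\sum_{k\le K}\sum_ic_kr_{ki}e_i .$$
To estimate $(t)_L$, store $L$ independent sums of random signs over the elements of each set. The square $\hat d_i$ of the difference of the $i$-th sums has mean $d$ and variance at most $2d^2$. Thus
$$\hat T=\prod_{i=0}^{L-1}\Big(\frac{\hat d_i+p-q}2-i\Big)$$
is unbiased for $(t)_L$, and $\hat R=\hat T\hat H+\sum_{k>K}c_k\hat e_k$ is unbiased for $R$. For large $C_2$, the estimator $\hat R$ uses at most $\mu$ bits, and $\mu\ge L$.

To estimate $P$, take two independent copies of the sketch of Lemma 2, with $\lambda=M/D$, $W=100n^2$ and $\kappa=C_4M$. Choose $\eta=1$ if the value of $Y$ decoded from the first copy is at most $\lambda p/2$, and $\eta=0$ otherwise. Using the second copy, put $Z_D=Z'_\eta(P)+\hat R$. The size bound and the first property again follow from Lemmas 2, 4 and 8. From now on let $D$ be correct.

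We first bound $\hat R$ on all pairs of sizes $p,q$ with $D/16\le|B\setminus A|\le2D$. Call these pairs the *window*. On the window, Lemma 4 gives $\mathbb E\{\hat e_k^2\}\le(n+1)^38^{-\ell}$ for $k>K$. Each factor of $\hat T$ has second moment at most $12D^2$, so $\|\hat T\|_2\le(4D)^L$.

The sum defining $H$ is empty unless $K\ge L$. In that case $q>43D$, so $p\ge q/2$ and $K/p\le96\ell/D$. Hence
$$\|\hat T\hat H\|_2\le n^{O(1)}\,\frac{(384\ell)^{L-1}}{(L-1)!}\Big(\frac{17}{16}\Big)^{\ell/2}\|f\|\le n^{O(1)}8^{-\ell}\|f\|,$$
because $384e/2100<1/2$. For large $C_1$ we conclude that $\mathbb E\{\hat R^2\}\le\Phi/10$ throughout the window.

Next we bound the differences of $P=f-R$. Let $1\le j\le L$ and $0\le a'\le a\le a'+j\le p$. Then $b'=q-a'$ lies in $[D/8,4D/3]$, and every pair with intersection size within $b'/2$ of $a'$ is in the window. For large $C_3$ we have $\mu\le b'/C_0$ and $b'/\mu\ge1+1/\lambda$.

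Inequality (5), with $V=\Phi$, holds at $a'$ for $f$ by the definition of $\Phi$. It also holds for $R$, by Lemma 7 applied to our own estimator $\hat R$. Since $\min(a',p-a')\ge s-j$, the quantities $\delta_j$ of Lemma 1 for $P$ satisfy
$$\delta_j^2\le4\Phi\left(\frac{8C_0j\mu}{D\nu_j}\right)^j,\qquad\nu_j=\min(p,\ s+j/\lambda). \tag{9}$$

Now consider the ideal estimator $Z_\eta(P)$, with $\eta$ chosen from the true value of $Y$ in the first copy. We claim that
$$\mathbb E\{\tau_\eta^j\}\le(62\nu_j/\lambda)^j. \tag{10}$$
We always have $\tau_\eta\le2p/\lambda$, which proves (10) if $s>p/4$. Otherwise one centre has $\tau_\eta\le2\nu_j/\lambda$, namely $\eta=1$ if $t\le p/4$ and $\eta=0$ if $a\le p/4$. Given $\varepsilon\le1/100$, the variable $Y$ has distribution $\mathrm{Bin}(t,\lambda(1-\varepsilon))$. By Chernoff's bounds, the other centre is chosen with probability at most $e^{-\lambda p/30}$. Since $p^je^{-\lambda p/30}\le\min(p,30j/\lambda)^j\le(30\nu_j)^j$, claim (10) follows.

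Combine (1), (9) and (10), using $j^j/j!\le e^j$ and $\lambda D=M$. For large $C_3$,
$$\mathbb V\{Z_\eta(P)\}\le4\Phi\sum_{j\ge1}(496\,e\,C_0\,\mu/M)^j\le\Phi/10 .$$
The actual estimator differs from the ideal one only if $|A'\triangle B'|>\kappa$ in one of the two copies. This count is binomial with mean at most $M$, so the event has probability at most $2^{1-\kappa}$. It adds at most $2^{1-\kappa}n^{O(L)}2^m\Phi$ to the variance, which is at most $\Phi/10$ for large $C_4$. Altogether $\mathbb V\{Z_D\}\le3\Phi/10$. ∎

**Sketches of sublinear size.** We now ask which measures admit unbiased estimators of small size and vanishing variance. Let $(p,q)$ run through the multiples of a fixed pair $(p_0,q_0)$, and put $g=\sqrt{pq}$. Any measure that is invariant under scaling all three sizes is then a function of the cosine $a/g$, which lies between 0 and $\rho_0=\sqrt{p_0/q_0}$. The answer depends on the behaviour of this function at complex values of the cosine.

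**Theorem 2.** *Let $F$ be continuous on $[0,\rho_0]$, and let $f(a)=F(a/g)$. As $q\to\infty$, the following are equivalent.*

*(a) Sketches of $o(q)$ bits give unbiased estimators of $f$ whose variance tends to zero uniformly on the pairs with cosine at most $R$, for every $R<1$.*

*(b) There are unbiased $o(q)$-bit protocols for $f$ with variance at most $e^{o(q)}$ on disjoint pairs.*

*(c) $F$ agrees on $[0,\rho_0)$ with a function holomorphic in $\{|z|<1\}$.*

We use two classical facts. The first is due to Coppersmith and Rivlin [6]: a polynomial of degree $k\le N$ that is bounded by 1 on $\{0,\dots,N\}$ is bounded by $e^{O(1+k^2/N)}$ on $[0,N]$. The second is the two-constants theorem [20]. Given a nondegenerate closed interval $I\subset[0,1)$ and $R<1$, there is $\omega>0$ with the following property. A polynomial bounded by $M_1$ on $I$, and by $M_2\ge M_1$ on the unit disc, is bounded by $M_1^\omega M_2^{1-\omega}$ on $\{|z|\le R\}$.

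*Proof.* Clearly (a) implies (b). For small $\epsilon>0$, write
$$K=\lfloor\epsilon q\rfloor,\qquad P_q(z)=\sum_{k=0}^Kc_ke_k(gz).$$
Implied constants may depend on $F,p_0,q_0$.

*(b) implies (c).* By Lemma 5, $\|f\|\le e^{o(q)}$. The inequality $\sqrt{(p-i)(q-i)}\ge g(1-i/p)$ has two consequences. First, $0\le e_k(a)\le(a/g)^k$ for integers $0\le a\le p$. Second, $|e_k(gz)|\le e^{O(\epsilon^2q)}$ for $k\le K$ and $|z|\le1$. Therefore
$$|F(a/g)-P_q(a/g)|\le e^{o(q)}(a/g)^{\epsilon q},\qquad\max_{|z|\le1}|P_q(z)|\le e^{O(\epsilon^2q)+o(q)}.$$
Fix $R<1$, and put $x_0=\min(R,\rho_0)$. The polynomial $P_{2q}-P_q$ has degree at most $2\epsilon q$. Its modulus is at most $e^{o(q)}R^{\epsilon q}$ at the points $a/g\le x_0$. Apply the Coppersmith–Rivlin bound, and then the two-constants theorem with $I=[0,x_0/2]$. This gives
$$\max_{|z|\le R}|P_{2q}(z)-P_q(z)|\le R^{\omega\epsilon q}\,e^{O(\epsilon^2q)+o(q)},$$
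where $\omega$ and the implied constant do not depend on $\epsilon$.

For small $\epsilon$, the right side decays exponentially. So the polynomials $P_{2^iq_0}$ converge uniformly on $\{|z|\le R\}$. The limit equals $F$ on a dense subset of $[0,x_0]$, and hence on all of it. By the identity theorem, the limits for different $R$ agree, which proves (c).

*(c) implies (a).* We first show that $\|f\|\le e^{o(q)}$. Since $(p)_k(q)_k\le(g)_k^2$,
$$|c_k|\le(g)_k\left|\sum_{a=0}^k\frac{f(a)}{\prod_{0\le i\le k,\ i\ne a}(a-i)}\right|.$$
Fix a small $\delta>0$, and let $r\in\mathbb Z+\frac12$ be within 1 of $(1-\delta)g$. By the residue theorem, the terms with $a<r$ sum to
$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\frac{F(\zeta/g)}{(\zeta)_{k+1}}\,d\zeta . \tag{11}$$
On the contour, $|\zeta-i|\ge|r-i|$. The numbers $|r-i|$ take each of the values $\frac12,\frac32,\dots$ at most twice. So the contribution of (11) to $|c_k|$ is at most
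$$O_\delta(q)\prod_{i<k}\Big(1+\frac{g-r}{|r-i|}\Big)\le O_\delta(q)\prod_{j=1}^{q+1}\Big(1+\frac{2(g-r)}j\Big)^2\le e^{O(\delta\log(1/\delta))q+o(q)}.$$
If $p_0<q_0$ and $\delta$ is small, no term has $a>r$. If $p=q$, the terms with $a>r$, summed over $k$, contribute at most $\max|F|\sum_{t<p-r}\binom pt2^t$. This obeys the same bound. Since $\delta$ is arbitrary, $\|f\|\le e^{o(q)}$.

Now fix $R<1$ and put $\beta=(1-R)/4$. Choose $\epsilon$ so small that $K\le p$ and $K/g\le\beta/2$. Estimate $\sum_{k>K}c_ke_k$ by Lemma 4, with $n=q$ and $\ell=\lfloor\epsilon(1-R)q/3\rfloor$. If the cosine is at most $R$, then $b/q\ge1-R$. The second moment is therefore at most $(q+1)^38^{-\ell}\|f\|^2$, which tends to zero.

It remains to estimate $P_q$ at the cosine $\rho=a/g$. For $k\le K$, the integral (11) over the circle of radius $(R+3\beta)g$ equals $\Delta^kf(0)/k!$. Hence
$$|c_ke_k(gz)|\le O_R(1)\Big(\frac{R+3\beta/2}{R+5\beta/2}\Big)^k\qquad\text{for }|z|\le R+\beta .$$
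Thus $P_q=O_R(1)$ on that disc. Cauchy's estimate gives $|P_q^{(j)}(\rho)|/j!\le O_R(1)\beta^{-j}$ for $\rho\le R$.

By Lemma 3, take $N=\lceil2K/\beta^2\rceil$ independent unbiased estimates of $\rho$, each of variance at most 1. Replace each power $z^k$ in $P_q$ by the average of all products of $k$ distinct estimates. The result is unbiased. Expanding it about $\rho\le R$ into orthogonal terms bounds its variance by
$$\sum_{j=1}^K\Big(\frac{P_q^{(j)}(\rho)}{j!}\Big)^2\binom Nj^{-1}\le O_R(1)\sum_{j=1}^K\Big(\frac j{2K}\Big)^j=O_R(1/K).$$
The whole sketch has $O_R(\epsilon q)$ bits, and $\epsilon$ can be arbitrarily small. A diagonal choice, with $R\to1$ and $\epsilon\to0$ slowly, proves (a). ∎

## 4 Results for Particular Measures

We return to Table 1, where the logarithmic losses can be avoided. The main point is the threshold in parts (i) and (ii) below. The power series in (i) follows an idea used for locality-sensitive hashing in [4]. Part (iii) concerns linear profiles and agrees with [19]; we include it for completeness.

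**Theorem 3.** *In the following statements, constants may depend on $\theta$.*

*(i) Cosine, correlation, Braun-Blanquet and $S_\theta$ with $\theta>1/4$ have unbiased estimators of variance $O(1/m)$ from sketches of $O(m)$ bits. These work for all nonempty finite sets and need not know $p$ or $q$.*

*(ii) For $p=q=n$, the smallest sketch giving an unbiased estimator of $S_\theta$ with variance at most 1 has $\Theta(\log n)$ bits if $\theta=1/4$, and $\Theta(n)$ bits if $0<\theta<1/4$. The lower bounds also hold for interactive protocols.*

*(iii) For Simpson and Kulczynski 2, sketches of $O(m)$ bits give unbiased estimators of variance $O(q/(pm))$. If $m\le q/(2C_0)$, every unbiased $m$-bit estimator has worst-case variance $\Omega(q/(pm))$.*

*Proof.* (i) The cosine is the inner product of the normalized indicator vectors. The quantities
$$\sqrt{\frac pq}=\int_0^\infty\frac{\mathbf 1[u\le p]}{\sqrt p}\,\frac{\mathbf 1[u\le q]}{\sqrt q}\,du,\qquad\frac{2\sqrt{pq}}{p+q}=\int_0^\infty\sqrt{2p}\,e^{-pu}\sqrt{2q}\,e^{-qu}\,du$$
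are also inner products of unit vectors determined by the individual sets. By taking tensor products, so are correlation, Braun-Blanquet, and every power of the Sørensen-Dice index $x=2a/(p+q)$. Lemma 3 applies to all of these. Furthermore,
$$S_\theta=\frac x{2\theta+(1-2\theta)x}=\sum_{k\ge1}\frac1{2\theta}\Big(1-\frac1{2\theta}\Big)^{k-1}x^k ,$$
and the coefficients are absolutely summable for $\theta>1/4$. Let the seed choose $k$ with probability proportional to the absolute value of its coefficient. Estimate $x^k$ with $O(1)$ bits, reweight, and average $m$ copies.

(ii) Put $\gamma=2\theta/(1-2\theta)\in(0,1]$, so that $(1-2\theta)S_\theta=1-\gamma n/(\gamma n+a)$. Taking differences gives
$$|c_k|=\frac1{1-2\theta}\prod_{i=1}^k\frac{n-i+1}{\gamma n+i}\qquad(k\ge1).$$
If $\theta=1/4$, then $\gamma=1$ and the product lies between $1-k^2/n$ and 1. Hence $\Omega(\sqrt n)\le\|f\|\le2n$. If $\theta<1/4$, each factor with $i\le(1-\gamma)n/4$ is at least $(3+\gamma)/(1+3\gamma)>1$, and the whole product is at most $\binom nk$. Hence $\|f\|=2^{\Theta(n)}$. Lemma 5 gives both lower bounds.

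For the upper bounds, put $y=(1-x)/(1+\gamma)$ and write
$$\frac1{\gamma+x}=\frac1{1+\gamma}\sum_{j=0}^{L-1}y^j+\frac{y^L}{\gamma+x}.$$
By Lemma 3, $O(1)$ bits give an unbiased estimate of $y$ with second moment at most $1/(1+\gamma)<1$. Products of independent copies estimate the powers of $y$, and so estimate the sum with bounded second moment.

In the last term, estimate the factor $1/(\gamma+x)$ independently, using Lemma 4 with $\ell=1$. That term then has second moment at most $(1+\gamma)^{-L}n^{O(1)}(1+\|f\|)^2$. Take $L=O(\log n+\log(1+\|f\|))$, and average $O(1)$ copies.

(iii) Both profiles are linear, with slope between $1/(2p)$ and $1/p$. Rescaling an estimate of the cosine gives the upper bound. For the lower bound, apply Lemma 7 with $j=1$, $\mu=m$ and $a=\lfloor p/2\rfloor$. Here $b\ge q/2$ and $\min(p,s+b/m)\ge p/2$. ∎

For every fixed $\theta>0$, the measure $S_\theta$ is a Lipschitz function of $x\in[0,1]$. Substituting a clipped estimate of $x$ therefore gives mean squared error $O(1/m)$ from $O(m)$ bits. The linear cost below $\theta=1/4$ is due entirely to unbiasedness. It appears exactly when the pole $x=-\gamma$ enters the unit disc, as Theorem 2 predicts.

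## 5 Final Remarks

Up to logarithmic factors in size, no fixed-size sketch designed for a particular measure can improve on the worst-case variance of one universal construction. That construction combines compressed coordinated samples with a short product sketch, which removes the bias that the samples leave behind.

Three questions remain open. First, we do not know how much of the factor $\log^3n$ in Theorem 1 is needed. Second, we have used ideal randomness and ignored running time. Lemma 4 projects vectors of exponential dimension, so a practical version would need an efficient substitute. Third, our lower bounds use a hard limit on the number of bits. They do not cover summaries whose size is bounded only in expectation, such as the variable-size samples of [16]. There, randomized truncation [22] offers a way to trade bias for rare long summaries, and it would be interesting to know how rare these can be.

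## References

1. Alon, N., Matias, Y., Szegedy, M.: The space complexity of approximating the frequency moments. J. Comput. Syst. Sci. **58**(1), 137–147 (1999)
2. Broder, A.Z.: On the resemblance and containment of documents. In: Compression and Complexity of SEQUENCES 1997, pp. 21–29 (1997)
3. Charikar, M.: Similarity estimation techniques from rounding algorithms. In: STOC, pp. 380–388 (2002)
4. Chierichetti, F., Kumar, R.: LSH-preserving functions and their applications. J. ACM **62**(5) (2015)
5. Cohen, E., Kaplan, H.: What you can do with coordinated samples. In: APPROX-RANDOM (2013). arXiv:1206.5637
6. Coppersmith, D., Rivlin, T.J.: The growth of polynomials bounded at equally spaced points. SIAM J. Math. Anal. **23**(4), 970–983 (1992)
7. Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R.: Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM J. Comput. **38**(5), 1695–1708 (2008)
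8. Ghazi, B., Kamath, P., Sudan, M.: Communication complexity of permutation-invariant functions. In: SODA (2016). arXiv:1506.00273
9. Gower, J.C., Legendre, P.: Metric and Euclidean properties of dissimilarity coefficients. J. Classif. **3**, 5–48 (1986)
10. Guan, Z., Huang, Y., Yao, P., Ye, Z.: Quantum and classical communication complexity of permutation-invariant functions. arXiv:2401.00454 (2024)
11. Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.: Communication complexity of estimating correlations. In: STOC (2019). arXiv:1901.09100
12. Hoeffding, W.: A class of statistics with asymptotically normal distribution. Ann. Math. Stat. **19**(3), 293–325 (1948)
13. Huang, Y., Ye, Z.: Quantum advantage of permutation-invariant functions in communication complexity. arXiv:2609.40116 (2026). The outline of estimating the distance, subsampling and recovering the sampled differences also appears there, for bounded-error protocols
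14. Li, P., König, A.C.: b-bit minwise hashing. In: WWW, pp. 671–680 (2010)
15. Linial, N., Shraibman, A.: Lower bounds in communication complexity based on factorization norms. Random Struct. Algorithms **34**(3), 368–394 (2009)
16. Martínez, C., Viola, A., Wang, J.: Unbiased similarity estimators using samples. In: SISAP 2023. LNCS, vol. 14289, pp. 56–63 (2023)
17. Minsky, Y., Trachtenberg, A., Zippel, R.: Set reconciliation with nearly optimal communication complexity. IEEE Trans. Inf. Theory **49**(9), 2213–2218 (2003)
18. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
19. Pagh, R., Stöckel, M., Woodruff, D.P.: Is min-wise hashing optimal for summarizing set intersection? In: PODS (2014)
20. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)
21. Razborov, A.A.: Quantum communication complexity of symmetric predicates. Izv. Math. **67**(1), 145–159 (2003)
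22. Rhee, C.-H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Oper. Res. **63**(5), 1026–1043 (2015)
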